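# Existence of solutions to nonconvex monotonic mixed variational inequalities with a total quota

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixed variational inequalities in $\mathbb R^n$ with a componentwise increasing cost mapping and a separable, lower semicontinuous, possibly nonconvex cost term. We prove that every feasible problem has a solution when each component of the mapping is a continuous increasing function of the sum of the other variables, each variable ranges over a compact set, and the only shared constraint bounds the sum of all variables from below and above. Hence Rosen's normalized equilibria exist, for all weights and without convex costs, in Cournot oligopolies with a total quota and a marginal revenue condition of Novshek's type.

We also prove a converse for $n\ge3$, linear increasing mappings with positive off-diagonal entries, and compact order-convex sets that are closures of connected open sets. In this class, solvability for all positive weights and all continuous separable terms holds only for weighted potential problems on boxes and, up to units, for Cournot problems with a total quota. For the quota problem, a dynamic programming algorithm solves lattice instances exactly in pseudo-polynomial time, and solves Lipschitz instances on intervals within $\varepsilon$ in a number of operations polynomial in $n$ and $1/\varepsilon$.

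**Keywords:** Mixed variational inequality, normalized equilibrium, increasing mapping, nonconvex cost, shared constraint

**MSC Classification:** 47J20, 90C26, 91A10, 91B54

## 1 Introduction

Vectors are ordered componentwise, and "increasing" and "decreasing" are meant in the weak sense. We write $e^j$ for the $j$-th unit vector, $e=(1,\dots,1)$, $[n]=\{1,\dots,n\}$, and
$$\sigma(x):=x_1+\dots+x_n,\qquad z_j(x):=\sigma(x)-x_j.$$
A set $C$ is *order-convex* if it contains the box $[x,y]$ whenever $x,y\in C$ and $x\le y$. Given a nonempty compact set $C\subset\mathbb R^n$, an increasing mapping $F$, and a separable function $g(x)=\sum_jg_j(x_j)$, we consider the problem
$$\text{Find }x^*\in C\text{ such that }\langle F(x^*),y-x^*\rangle+g(y)-g(x^*)\ge0\quad\forall y\in C.\tag{MVI}$$

Thang, Le and Thuy [1] introduced the monotonic version of (MVI). There $F$ and $g$ are increasing, and $C=\{x\in[u,v]\mid r(x)\le0\le h(x)\}$ with $r,h$ increasing, so that $C$ is order-convex. They reduce it to a monotonic optimization problem in the sense of Tuy [2], which they solve by a branch-reduce-and-bound method. Their first application is a Cournot oligopoly with nonconvex costs, and their example of a shared constraint is the *quota set*
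$$C=\{x\in[u,v]\mid m\le\sigma(x)\le M\}.\tag{1}$$
Both the reduction and the convergence theorem in [1] assume that a solution exists. The sufficient condition offered there requires quasiconvexity, which can fail for the costs that motivate the method. We ask when order monotonicity can replace convexity in proving existence, and whether a solution can then be found without a global search.

In game-theoretic terms, a solution of (MVI) is a normalized equilibrium. Rosen [3], using the function of Nikaidô and Isoda [4], proved that normalized equilibria exist for all weights when the shared set is compact and convex and the payoffs are continuous and concave in each player's own variable. Novshek [5] removed convexity of the costs from the Cournot model without shared constraints. Kukushkin [6] and Dubey, Haimanko and Zapechelnyuk [7] extended his theorem to decreasing best replies, and Muu, Nguyen and Quy [8] studied concave costs through (MVI).

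The best-reply arguments of [5–7], like the potential arguments of [9, 10], exclude deviations by one player at a time. On a product set this is enough. Under a shared constraint, (MVI) must also exclude joint reallocations. For instance, if $m=M$ in (1), then no firm can move alone and every feasible point is a generalized Nash equilibrium, while (MVI) remains a nontrivial problem. Recent work on nonconvex games with shared constraints gives characterizations of equilibria and methods for computing them [11–13], and [12] treats normalized equilibria in particular. We know of no existence theorem that covers (1) with general nonconvex costs.

Our results are the following.

* **Existence (Theorem 4).** Let $F_j(x)=f_j(z_j(x))$ with $f_j$ continuous and increasing, and let the $g_j$ be lower semicontinuous. Then (MVI) is solvable on every nonempty quota set. The theorem also allows arbitrary compact strategy sets in $\mathbb R$, nonlinear losses with increasing differences, and a convex shared cost of the total. We do not require $g$ to be increasing.
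* **Characterization (Theorem 13).** Let $n\ge3$ and $F(x)=Px$, where $P\ge0$ has positive off-diagonal entries. Let $C$ be compact, order-convex, and the closure of its connected interior. We determine all such pairs for which (MVI) is solvable for all positive weights on the components of $F$ and all continuous separable $g$. Apart from boxes, only the Cournot mapping on a quota set remains, up to units.
* **Computation (Theorem 15).** On a quota set, with losses as in Theorem 4 that are $L$-Lipschitz in each player's own variable, an $\varepsilon$-solution can be computed in $O\big(n^2(1+L\sigma(v-u)/\varepsilon)^2\big)$ operations.

The main new step is Lemma 2(ii). It gives each player a nonlinear tariff, computed from that player's data alone, which takes the place of Rosen's common multiplier. Its proof uses Topkis's preservation of submodularity under minimization [14] and the construction of payments from cyclic monotonicity, as in Rochet [15]. We combine the tariffs with the best-reply potential of [7].

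Section 2 proves existence, and Section 3 proves the converse results. Section 4 describes the algorithm. Section 5 treats Cournot and traffic models.

## 2 Existence of solutions

**Definition 1** (see [14]) *Let $Y,Z\subset\mathbb R$. A function $\ell:Y\times Z\to\mathbb R$ has increasing differences if*
$$\ell(y,z')+\ell(y',z)\le\ell(y,z)+\ell(y',z')\quad\text{whenever }y\le y',\ z\le z'.\tag{2}$$

Every convex function $\psi:\mathbb R\to\mathbb R\cup\{+\infty\}$ satisfies the analogous inequality
$$\psi(y+z')+\psi(y'+z)\le\psi(y+z)+\psi(y'+z')\quad\text{whenever }y\le y',\ z\le z'.\tag{3}$$

We work under the following conditions.

(A1) Each $X_j\subset\mathbb R$ is nonempty and compact. We put $X:=\prod_jX_j$ and let $I_j$ be the convex hull of $z_j(X)$.

(A2) $\ell_j(y,z)=\varphi_j(y,z)+g_j(y)$, where $\varphi_j:X_j\times I_j\to\mathbb R$ is continuous and has increasing differences, and $g_j:X_j\to\mathbb R$ is lower semicontinuous.

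(A3) $\psi:\mathbb R\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, and $C:=\{x\in X\mid\psi(\sigma(x))<\infty\}$ is nonempty.

The normalized equilibrium problem is to find $x^*\in C$ such that
$$\sum_{j=1}^n\big[\ell_j(y_j,z_j(x^*))-\ell_j(x_j^*,z_j(x^*))\big]+\psi(\sigma(y))-\psi(\sigma(x^*))\ge0\quad\forall y\in C.\tag{NE}$$
If $\varphi_j(y,z)=yf_j(z)$ and $\psi$ is the indicator function of $[m,M]$, this is (MVI) with $F_j(x)=f_j(z_j(x))$.

We begin with a single player.

**Lemma 2** *Let $Y,Z\subset\mathbb R$ be finite and nonempty, let $\ell:Y\times Z\to\mathbb R$ have increasing differences, and let $\psi$ be convex. Suppose that every $y\in Y$ and every $z\in Z$ occurs in some pair $(y,z)\in Y\times Z$ with $\psi(y+z)<\infty$. For $z\in Z$, let $b(z)$ be the smallest minimizer of $\ell(y,z)+\psi(y+z)$ over $y\in Y$. Then the following assertions hold.*

(i) *The function $b$ is decreasing.*

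(ii) *There is $\tau:Y\to\mathbb R$ such that, for every $z\in Z$, the point $b(z)$ minimizes both $\ell(y,z)-\tau(y)$ and $\tau(y)+\psi(y+z)$ over $y\in Y$.*

(iii) *There is $\pi:Y\to\mathbb R$ such that, for every $z\in Z$, the point $b(z)$ is the unique minimizer of $yz+\pi(y)$ over $y\in Y$.*

*Proof* We let $\ell$ and $\psi$ see different totals of the rivals, and define
$$V(s,t):=\min_{y\in Y}\{\ell(y,s)+\psi(y+t)\},\qquad s,t\in Z.$$
These values are finite by assumption.

(i) Suppose that $z<z'$ and $y:=b(z)<y':=b(z')$. Adding (2) and (3) gives
$$[\ell(y',z)+\psi(y'+z)]+[\ell(y,z')+\psi(y+z')]\le V(z,z)+V(z',z').$$
The first bracket is at least $V(z,z)$. Hence $y$ is a minimizer at $z'$, contrary to the choice of $b(z')$.

(ii) We first show that
$$V(s,t)+V(s',t')\le V(s,t')+V(s',t)\quad\text{whenever }s\le s',\ t\le t'.\tag{4}$$
Let $y$ attain $V(s,t')$ and let $y'$ attain $V(s',t)$. If $y\le y'$, then by (2) the right side of (4) is at least
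$$[\ell(y',s)+\psi(y'+t)]+[\ell(y,s')+\psi(y+t')].$$
If $y>y'$, then by (3) it is at least
$$[\ell(y,s)+\psi(y+t)]+[\ell(y',s')+\psi(y'+t')].$$
Both expressions are at least the left side of (4).

Write $Z=\{t_1<t_2<\cdots\}$ and define $H:Z\to\mathbb R$ by
$$H(t_1):=0,\qquad H(t_{k+1})-H(t_k):=V(t_k,t_{k+1})-V(t_k,t_k).\tag{5}$$
By (4), the increment $V(s,t_{k+1})-V(s,t_k)$ is at least $H(t_{k+1})-H(t_k)$ when $s\le t_k$, and at most this number when $s\ge t_k$. Summing over the increments between $s$ and $t$ yields, for either order of $s$ and $t$,
$$V(s,t)-V(s,s)\ge H(t)-H(s)\quad\forall s,t\in Z.\tag{6}$$

Now put
$$\tau(y):=\max_{t\in Z}\{H(t)-\psi(y+t)\},\tag{7}$$
which is finite. If $t$ attains this maximum, then for every $z\in Z$ we get from (6)
$$\ell(y,z)\ge V(z,t)-\psi(y+t)\ge V(z,z)-H(z)+\tau(y).$$
Together with (7), this shows that for all $y\in Y$ and $z\in Z$,
$$\ell(y,z)-\tau(y)\ge V(z,z)-H(z),\qquad\tau(y)+\psi(y+z)\ge H(z).$$
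At $y=b(z)$ the two left sides add up to $V(z,z)$. So both inequalities are equalities there, which proves (ii).

(iii) This is a finite version of the construction in [7]. Write $Y=\{a_1<a_2<\cdots\}$. By (i), for each pair $a_k,a_{k+1}$ there is $\theta_k\notin Z$ such that, for $z\in Z$, we have $b(z)\ge a_{k+1}$ exactly when $z<\theta_k$. Define
$$\pi(a_1):=0,\qquad\pi(a_{k+1})-\pi(a_k):=-\theta_k(a_{k+1}-a_k).\tag{8}$$
From $a_k$ to $a_{k+1}$, the function $yz+\pi(y)$ changes by $(z-\theta_k)(a_{k+1}-a_k)$. This is negative if $a_{k+1}\le b(z)$ and positive otherwise. □

Suppose for the moment that $X$ is finite. Call finite sets $Y_j\subset X_j$ and $Z_j\subset I_j$ *admissible* if they satisfy the hypothesis of Lemma 2 and contain $x_j$ and $z_j(x)$, respectively, for every $x\in C$. The sets $\{x_j\mid x\in C\}$ and $z_j(C)$ are one such choice. Let $b_j,\tau_j,\pi_j$ be given by Lemma 2 for $\ell_j$, and define on $C$
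$$T(x):=\sum_j\tau_j(x_j)+\psi(\sigma(x)),\qquad\Phi(x):=\sum_j\pi_j(x_j)+\sum_{i<j}x_ix_j.$$

**Proposition 3** *Suppose that* (A1)–(A3) *hold and $X$ is finite. For any admissible sets, every lexicographic minimizer $x^*$ of $(T,\Phi)$ over $C$ solves* (NE).

*Proof* Put $z_j^*:=z_j(x^*)$. Suppose that $x_j^*\ne b_j(z_j^*)$ for some $j$, and replace $x_j^*$ by $b_j(z_j^*)$. The new point lies in $C$. By Lemma 2(ii), $T$ does not increase, and by Lemma 2(iii), $\Phi$ strictly decreases. This contradicts the choice of $x^*$.

Thus $x_j^*=b_j(z_j^*)$ for all $j$. For $y\in C$, Lemma 2(ii) now gives
$$\ell_j(y_j,z_j^*)-\ell_j(x_j^*,z_j^*)\ge\tau_j(y_j)-\tau_j(x_j^*).$$
Summing over $j$, we see that the left side of (NE) is at least $T(y)-T(x^*)\ge0$. □

**Theorem 4** *Under* (A1)–(A3)*, problem* (NE) *has a solution. In particular,* (MVI) *has a solution on every nonempty set $\{x\in X\mid m\le\sigma(x)\le M\}$ if $F_j(x)=f_j(z_j(x))$ with $f_j$ continuous and increasing, and the $g_j$ are lower semicontinuous.*

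*Proof* For $y\in C$ let
$$S(y):=\Big\{x\in X\ \Big|\ \sum_j\big[\ell_j(x_j,z_j(x))-\ell_j(y_j,z_j(x))\big]+\psi(\sigma(x))\le\psi(\sigma(y))\Big\}.$$
The left side of the inequality is lower semicontinuous in $x$, so $S(y)$ is a compact subset of $C$.

Given $y^1,\dots,y^k\in C$, apply Proposition 3 with each $X_j$ replaced by $\{y_j^1,\dots,y_j^k\}$. The resulting point belongs to $S(y^1)\cap\dots\cap S(y^k)$. By compactness, all the sets $S(y)$ have a common point, and this point solves (NE). □

**Remark 5** The direction of monotonicity and the convexity of $\psi$ are both needed. Let $X=\{0,1\}^2$.

(i) Take $f_j(z)=-z$, $g=0$ and $m=M=1$. At either feasible point, moving to the other gives the value $-1$ in (MVI). So the theorem fails for strategic complements.

(ii) Take $f_j(z)=z$ and $g_j(y)=-y/2$, and let $\psi$ be the indicator function of $\{0,2\}$. Again both moves give the value $-1$. □

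## 3 Characterization of always solvable problems

Like Rosen's theorem, Theorem 4 remains valid when the players are given arbitrary positive weights. We now determine how far this property extends. For $\rho\in\mathbb R^n_+$, write $\rho F:=(\rho_1F_1,\dots,\rho_nF_n)$.

**Definition 6** *Let $C$ be nonempty and compact, and let $F$ be continuous on $C$. The pair $(F,C)$ is always solvable if* (MVI) *with the mapping $\rho F$ has a solution for every positive vector $\rho$ and every continuous separable $g$.*

### 3.1 Finite tests

**Lemma 7** *Let $C$ be compact, and let continuous mappings $F^\nu$ converge uniformly on $C$ to $F$. Suppose that* (MVI) *with $F^\nu$ is solvable on $C$ for every $\nu$ and all continuous piecewise linear $g_j$. Let $X$ be a product of finite sets with $C\cap X\ne\emptyset$. Then* (MVI) *with $F$ is solvable on $C\cap X$ for every separable $g$.*

*Proof* Extend each $g_j$ from $X_j$ to a continuous piecewise linear function. Let $x^\nu$ solve the problem on $C$ with the mapping $F^\nu$ and the terms $g_j+\nu\operatorname{dist}(\cdot,X_j)$. For $y\in C\cap X$,
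$$\langle F^\nu(x^\nu),y-x^\nu\rangle+g(y)-g(x^\nu)\ge\nu\sum_j\operatorname{dist}(x_j^\nu,X_j)\ge0.$$
The left side is bounded. Hence every cluster point of $(x^\nu)$ lies in $C\cap X$ and solves the finite problem. □

In particular, if $(F,C)$ is always solvable, then all these finite problems are solvable for $\rho F$ with any *nonnegative* $\rho$. It suffices to take $F^\nu=(\rho+e/\nu)F$.

**Lemma 8** *Let $(F,C)$ be always solvable. Suppose that $C\cap\prod_l\{x_l,y_l\}=\{x,y\}$ and $x_j<y_j$. Then $F_j(y)\le F_j(x)$.*

*Proof* Take $\rho=e^j$, $g_j(s)=-s(F_j(x)+F_j(y))/2$, and $g_l=0$ for $l\ne j$. Both moves between $x$ and $y$ give the value $(y_j-x_j)(F_j(x)-F_j(y))/2$ in (MVI). By Lemma 7 this value is nonnegative. □

This already shows that the mappings in Theorem 4 are the only continuous increasing ones that work for all quotas and weights.

**Proposition 9** *Let $n\ge2$, and let $F$ be continuous and increasing on a box $[u,v]$ with nonempty interior. Then $(F,C)$ is always solvable for every nonempty set of the form* (1) *if and only if $F_j(x)=f_j(z_j(x))$ for all $j$, with $f_j$ continuous and increasing.*

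*Proof* Sufficiency follows from Theorem 4. For necessity, Lemma 8 with $C=[u,v]$ shows that $F_j$ is decreasing in $x_j$. Hence $F_j$ does not depend on $x_j$.

Let $x,y$ be interior points with $x_j=y_j$ and $\sigma(x)=\sigma(y)$. Arbitrarily close to $y$ there are points $y'$ with $\sigma(y')=\sigma(x)$ and $y'_j>x_j$ such that no nonempty proper subset of the coordinates of $y'-x$ sums to zero. Lemma 8 with $m=M=\sigma(x)$ gives $F_j(y')\le F_j(x)$. By continuity and symmetry, $F_j(y)=F_j(x)$.

So $F_j=f_j\circ z_j$ on the interior, where $f_j$ is the continuous increasing function read off from the segment joining $u$ to $v$. The identity extends to the box by continuity. □

### 3.2 Local form of the constraint set

We turn to general constraint sets. A constant term in $F$ can be absorbed into $g$, so the following conditions also cover affine mappings.

(B1) $n\ge3$ and $F(x)=Px$, where $P_{ii}\ge0$ and $P_{ij}>0$ for $i\ne j$.

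(B2) $C$ is compact and order-convex, its interior $\Omega$ is nonempty and connected, and $C$ is the closure of $\Omega$.

In this subsection we assume (B1), (B2), and that $(F,C)$ is always solvable. Lemma 8, applied to two points $x$ and $x+te^i$ of $\Omega$, gives $P_{ii}=0$ for all $i$.

We say that a positive vector $w\in\mathbb R^J$ *balances* a set $J\subset[n]$ if
$$P_{ij}/w_j=P_{ik}/w_k\quad\text{for all distinct }i,j,k\in J.$$

**Lemma 10** *Let $J=\{i,j,k\}$ consist of three distinct indices.*

(i) *We have $P_{ij}P_{jk}P_{ki}=P_{ik}P_{kj}P_{ji}$, and some vector balances $J$.*

(ii) *Let $w$ balance $J$, let $t>0$, and put $p^S:=p+\sum_{l\in S}(t/w_l)e^l$ for $S\subset J$. Suppose that $p^S\in C$ whenever $|S|\le1$. Then $C$ contains either all or none of the three points $p^S$ with $|S|=2$.*

*Proof* Consider first any $p\in C$ and any steps $t_i,t_j,t_k>0$. Put $p^S:=p+\sum_{l\in S}t_le^l$, and call $S$ feasible if $p^S\in C$. Given $\gamma_l\in\mathbb R$ and $\kappa_l\ge0$, define
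$$a_l(S):=\gamma_l-\kappa_l\sum_{l'\in S}P_{ll'}t_{l'}\qquad(l\in J).$$
Say that $S'$ *beats* $S$ if $\sum_{l\in S'}a_l(S)>\sum_{l\in S}a_l(S)$.

Apply Lemma 7 to the eight points $p^S$, with $\rho_l=\kappa_l/t_l$, $g_l(p_l)=0$ and $g_l(p_l+t_l)=-\gamma_l-\kappa_l(Pp)_l$ for $l\in J$. It shows that some feasible set is beaten by no feasible set. We contradict this in each case to be excluded.

(i) We use the familiar obstruction given by an odd cycle of substitutes (see e.g. [16]). Suppose that the products differ, say $P_{ij}P_{jk}P_{ki}>P_{ik}P_{kj}P_{ji}$. Then there are arbitrarily small steps with
$$P_{ij}t_j>P_{ik}t_k,\qquad P_{jk}t_k>P_{ji}t_i,\qquad P_{ki}t_i>P_{kj}t_j.$$
Take $p\in\Omega$ and steps so small that every $S$ is feasible. Let all $\kappa_l=1$, and choose $\gamma_i,\gamma_j,\gamma_k$ strictly between the two sides of the first, second and third inequality, respectively. An unbeaten set must satisfy
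$$i\in S\iff j\notin S,\qquad j\in S\iff k\notin S,\qquad k\in S\iff i\notin S,$$
which is impossible. This proves the identity. It implies that $w_i=P_{ki}$, $w_j=P_{kj}$, $w_k=P_{kj}P_{ik}/P_{ij}$ balances $J$.

(ii) Here $t_l=t/w_l$, so $P_{ij}t_j=P_{ik}t_k$ and $P_{ki}t_i=P_{kj}t_j$. A small decrease of the steps does not change the family of feasible sets, because $C$ is closed and order-convex and contains $p$. If some pair is infeasible, then so is $J$, by order-convexity. Fix $\Gamma>P_{ij}t_j+P_{ik}t_k$. After relabeling, there are two cases to exclude.

*Case 1: $\{i,j\}$ is the only infeasible pair.* Multiply $t_j$ by $1-\eta$ and $t_i$ by $1-2\eta$, with $\eta>0$ small. We can then choose $\theta$ and $\gamma_k$ with
$$P_{ij}t_j<\theta<P_{ik}t_k,\qquad P_{ki}t_i<\gamma_k<P_{kj}t_j.$$
Take $\kappa_i=\kappa_k=1$, $\kappa_j=0$, $\gamma_i=\Gamma+\theta$ and $\gamma_j=\Gamma$. Since $a_i$ is always positive, $\emptyset$ and $\{k\}$ are beaten by adding $i$. Each remaining feasible set is beaten by its successor in the cycle
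$$\{i\}\to\{i,k\}\to\{j,k\}\to\{j\}\to\{i\}.$$
Indeed, $a_j\equiv\Gamma$, while $a_k(\{i\})>0$, $a_i(\{i,k\})<\Gamma$, $a_k(\{j,k\})<0$ and $a_i(\{j\})>\Gamma$.

*Case 2: $\{i,j\}$ is the only feasible pair.* Decrease $t_k$ slightly and choose $\theta$ with $P_{ik}t_k<\theta<P_{ij}t_j$. Take $\kappa_i=1$, $\kappa_j=\kappa_k=0$, $\gamma_i=\Gamma+\theta$, $\gamma_j=\Gamma$ and $\gamma_k=2\Gamma$. Since $a_i$ and $a_j$ are positive, $\{i,j\}$ beats $\emptyset$, $\{i\}$ and $\{j\}$. It also beats $\{k\}$, because $a_i(\{k\})>\Gamma$. Finally, $\{k\}$ beats $\{i,j\}$, because $a_i(\{i,j\})<\Gamma$. □

We identify $\mathbb R^J$ with a coordinate subspace of $\mathbb R^n$. For $a\in\Omega$ put
$$D_J(a):=\{y\in\mathbb R^J_+\mid a+y\in C\},\qquad c_l(a):=\max\{s\mid a+se^l\in C\}>0.$$

**Lemma 11** *Let $|J|\ge3$, let $w$ balance $J$, and let $a\in\Omega$ and $c=(c_l(a))_{l\in J}$. Then there is $M>0$ such that $D_J(a)=\{y\in[0,c]\mid\langle w,y\rangle\le M\}$.*

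*Proof* Let $t>0$ be so small that $a-\sum_{l\in J}(t/w_l)e^l\in C$. Consider vectors $q\in\mathbb Z^J$ with all entries at least $-1$, and call $q$ feasible if $a+\sum_l(tq_l/w_l)e^l\in C$. By order-convexity, any such vector below a feasible one is feasible. Let
$$B:=\{q\in\mathbb Z^J\mid0\le tq_l/w_l\le c_l\ \ \forall l\in J\}.$$
We claim that
$$q',q''\in B,\quad\sigma(q')\le\sigma(q''),\quad q''\text{ feasible}\quad\Longrightarrow\quad q'\text{ feasible}.\tag{9}$$

We may assume that $B$ contains an infeasible vector. Let $q$ be one with the least sum. Vectors of $B$ with at most one positive entry are feasible, so $q$ has two positive entries, say $q_i$ and $q_j$. By minimality, $q-e^i$ and $q-e^j$ are feasible. For any other $k\in J$, Lemma 10(ii) with base point $q-e^i-e^j-e^k$ shows that $q-e^k$ is feasible too. Thus $q-e^l$ is feasible for every $l\in J$.

Next let $i,k\in J$ be any distinct indices with $\tilde q:=q+e^i-e^k\in B$. Choose a third index $j\in J$ and put $p:=q-e^j-e^k$. The vectors $p$, $p+e^j$ and $p+e^k$ are feasible. If $\tilde q=p+e^i+e^j$ were feasible, then $p+e^i$ would be feasible. Lemma 10(ii) would then make $p+e^j+e^k=q$ feasible. Hence $\tilde q$ is again an infeasible vector with the least sum.

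Any two vectors of $B$ with the same sum are joined inside $B$ by such exchanges. So all vectors of $B$ with sum $\sigma(q)$ are infeasible. A vector of $B$ with a larger sum lies above one of them and is infeasible too. This proves (9).

Let $y^*$ maximize $\langle w,\cdot\rangle$ over $D_J(a)$, with value $M>0$. Order-convexity gives $D_J(a)\subset[0,c]$. Conversely, let $y\in[0,c]$ with $\langle w,y\rangle<M$. For small $t$, (9) applies to $q'_l=\lfloor w_ly_l/t\rfloor$ and $q''_l=\lfloor w_ly^*_l/t\rfloor$. Letting $t\to0$ gives $y\in D_J(a)$. Points with $\langle w,y\rangle=M$ are obtained as limits. □

**Lemma 12** *If no vector balances $[n]$, then $D_{[n]}(a)$ is a box for every $a\in\Omega$.*

*Proof* Call a pair $\{i,j\}$ *coupled* if there are $x\in\Omega$ and $s,s'>0$ with
$$x+se^i\in C,\qquad x+s'e^j\in C,\qquad x+se^i+s'e^j\notin C.\tag{10}$$
It is enough that (10) hold for some $x$ lying above a point of $\Omega$. Indeed, for small $\eta>0$ the point $x-\eta e$ then lies in $\Omega$ and still satisfies (10).

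Suppose that $D_{[n]}(a)$ is not a box. Then there is a minimal set $S$ with $a+\sum_{l\in S}c_l(a)e^l\notin C$. It has at least two elements, and by minimality any two of them form a coupled pair.

Let $\{i,j\}$ be coupled at $x\in\Omega$, and let $k$ be any other index. Apply Lemma 11 at $x$ to $J=\{i,j,k\}$, with a balancing vector $w$ from Lemma 10(i). By (10), we have $0<M<w_ic_i+w_jc_j$. So $D_{\{i,j\}}(x)$ is a rectangle cut through its interior by a line with normal $(w_i,w_j)$. This set does not depend on $k$. Therefore the ratio $w_i/w_j=P_{ki}/P_{kj}$ does not depend on $k$ either.

Now take $\lambda$ slightly smaller than $M/\langle w,c\rangle<1$, and put $\mu:=M-\lambda\langle w,c\rangle$. The point $x+\lambda c$ and the steps $\mu/w_i$, $\mu/w_k$ show that $\{i,k\}$ is coupled. Repeating this argument, we find that all pairs are coupled.

Hence $r_{ij}:=P_{ki}/P_{kj}$ is independent of $k\notin\{i,j\}$ for all $i\ne j$. We have $r_{ij}r_{ji}=1$, and Lemma 10(i) gives $r_{ij}r_{jk}r_{ki}=1$. So $r_{ij}=w_i/w_j$, where now $w_1:=1$ and $w_i:=r_{i1}$ for $i\ne1$. This vector balances $[n]$, a contradiction. □

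### 3.3 The characterization

**Theorem 13** *Suppose that* (B1) *and* (B2) *hold. Then $(F,C)$ is always solvable if and only if $P$ has zero diagonal and at least one of the following holds.*

(a) *$C$ is a box, and $RP$ is symmetric for some positive diagonal matrix $R$.*

(b) *There are positive vectors $\beta,w$, a box $[u,v]$, and numbers $m,M$ such that $P_{ij}=\beta_iw_j$ for $i\ne j$ and*
$$C=\{x\in[u,v]\mid m\le\langle w,x\rangle\le M\}.$$

*Proof* We first prove sufficiency. On a box, (MVI) splits into one inequality for each coordinate, and each may be multiplied by a positive number. So in case (a) we may assume that the weighted mapping is $x\mapsto Qx$, with $Q$ symmetric and of zero diagonal. A minimizer of the potential $\frac12\langle Qx,x\rangle+g(x)$ is then a solution, as in [9]. In case (b), the variables $w_jx_j$ bring the problem into the form of Theorem 4.

Now let $(F,C)$ be always solvable. We have seen that $P$ has zero diagonal. By Lemma 10(i), the choice $R_{11}=1$, $R_{ii}=P_{1i}/P_{i1}$ makes $RP$ symmetric. If some $w$ balances $[n]$, then $P_{ij}=\beta_iw_j$ for $i\ne j$, and we must show that $C$ has the form in (b). Otherwise we must show that $C$ is a box.

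Call an affine function *basic* if its linear part is $\pm x_l$ for some $l$ or, in the balanced case, $\pm\langle w,x\rangle/\langle w,e\rangle$. Let $\omega(x)$ be the distance in the maximum norm from $x$ to the complement of $C$. Then $\omega$ is continuous and $\Omega=\{\omega>0\}$. By order-convexity,
$$\omega(x)=\max\{s\ge0\mid x+se\in C,\ x-se\in C\}\qquad(x\in C).$$

The pair $(F,-C)$ is also always solvable. Thus Lemmas 11 and 12 describe the part of $C$ below an interior point as well as the part above it. Given $x\in\Omega$, apply them above $x-\eta e$ and below $x+\eta e$, with $\eta>0$ small. It follows that, near $x$, the function $\omega$ is a minimum of finitely many basic functions. In particular, $\omega$ is locally concave on $\Omega$, and so it is concave on every segment contained in $\Omega$.

Fix $p\in\Omega$, and let $A$ be the set of $q\in\Omega$ for which the segment from $p$ to $q$ lies in $\Omega$. This set is nonempty and open. On each such segment, $\omega\ge\min\{\omega(p),\omega(q)\}$, so by continuity $A$ is also closed in $\Omega$. Since $\Omega$ is connected, $A=\Omega$. Hence $\Omega$ is convex and $\omega$ is concave on it.

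Let $\omega'$ be the minimum of all basic functions that are nonnegative on $C$. Only one function for each linear part is needed, so $C':=\{\omega'\ge0\}$ has the required form. It contains $C$, and its interior is $\{\omega'>0\}$.

Let $x\in\Omega$, and let $\alpha$ be a basic function that is active at $x$ in the local representation of $\omega$. The concave function $\omega-\alpha$ has a local maximum $0$ at $x$, so $\alpha\ge\omega>0$ on all of $\Omega$. Thus $\alpha\ge0$ on $C$, and $\omega'(x)\le\alpha(x)=\omega(x)$.

By continuity, $\omega'\le0$ on the boundary of $\Omega$. So $\Omega$ is both open and closed in the convex set $\operatorname{int}C'$, and the two sets coincide. Taking closures gives $C=C'$. □

**Remark 14** Some condition on the interior is necessary. Let $F_j(x)=\beta_jz_j(x)$ with $\beta_j>0$, and let $C$ be any nonempty compact subset of the hyperplane $\sigma(x)=M$. Such a set is order-convex. With $k(x):=\sum_j\beta_j(Mx_j-x_j^2/2)$, we have on $C$
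$$\langle F(x),y-x\rangle=k(y)-k(x)+\tfrac12\sum_j\beta_j(y_j-x_j)^2.$$
So every minimizer of $k+g$ over $C$ solves (MVI). □

## 4 Dynamic programming algorithm

Since $\sum_{i<j}x_ix_j=\frac12\sigma(x)^2-\frac12\sum_jx_j^2$, both functions in Proposition 3 are separable once $\sigma(x)$ is fixed. They can therefore be minimized by a recursion over partial sums.

Suppose that $X_j\subset\min X_j+\delta\mathbb Z$ for a common step $\delta>0$, and let
$$K:=\delta^{-1}\sum_j(\max X_j-\min X_j).$$

**Algorithm 1** A dynamic programming algorithm for (NE)

**Initialization.** For each $j$, let $Z_j$ consist of those $z\in I_j\cap(\min I_j+\delta\mathbb Z)$ for which $\psi(y+z)<\infty$ for some $y\in X_j$. Let $Y_j$ consist of those $y\in X_j$ for which $\psi(y+z)<\infty$ for some $z\in Z_j$.

**Step 1.** For each $j$, compute $b_j$, and then $\tau_j$ and $\pi_j$ from (5), (7) and (8).

**Step 2.** Put $W_0(0):=(0,0)$. For $j=1,\dots,n$ and $s\in Y_1+\dots+Y_j$, compute
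$$W_j(s):=\operatorname{lexmin}\big\{W_{j-1}(s-y)+\big(\tau_j(y),\ \pi_j(y)-y^2/2\big)\big\},$$
where $y$ ranges over the elements of $Y_j$ for which $W_{j-1}(s-y)$ is defined. Store a minimizing $y$.

**Step 3.** Among the $s$ with $\psi(s)<\infty$ and $W_n(s)$ defined, choose one that lexicographically minimizes $W_n(s)+(\psi(s),s^2/2)$. Recover $x^*$ from the stored minimizers.

By an *operation* we mean an arithmetic operation, a comparison, or an evaluation of $\psi$ or of some $\ell_j$. An *$\varepsilon$-solution* is a point of $C$ at which the left side of (NE) is at least $-\varepsilon$ for all $y\in C$.

**Theorem 15** *Suppose that* (A1)–(A3) *hold.*

(i) *In the lattice case above, Algorithm 1 returns an exact solution of* (NE) *in $O((K+n)^2)$ operations.*

(ii) *Let $X=[u,v]$, let $\psi$ be the indicator function of $[m,M]$, and let every $\ell_j(\cdot,z)$ be $L$-Lipschitz, with $L>0$. Then an $\varepsilon$-solution can be computed in $O\big(n^2(1+L\sigma(v-u)/\varepsilon)^2\big)$ operations.*

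*Proof* (i) The sets $Y_j,Z_j$ are admissible. The lexicographic order is compatible with addition, so Steps 2 and 3 minimize $(T,\Phi)$ over $C$, and Proposition 3 applies.

We have $|Z_j|\le K+1$, and each stage of Step 2 has at most $K+1$ partial sums. Formula (5) needs only $O(|Z_j|)$ values of $V$. So player $j$ costs $O((K+1)|X_j|)$ operations. The bound follows from $\sum_j|X_j|\le K+n$.

(ii) Choose $x^0\in C$ on the segment from $u$ to $v$, and put $\delta:=\varepsilon/(2nL)$. Apply (i) to the sets $[u_j,v_j]\cap(x_j^0+\delta\mathbb Z)$. Then $K\le\sigma(v-u)/\delta$, which gives the operation count. By the Lipschitz condition, it remains to show that every $y\in C$ is within $\ell_1$-distance $2n\delta$ of a feasible lattice point.

Round each $y_j$ to the lattice in the direction of $x_j^0$. The rounded point lies in the box, at distance less than $n\delta$ from $y$. While its sum exceeds $M$, some coordinate exceeds the corresponding coordinate of $x^0$, and we lower it by $\delta$. This stops after at most $n$ steps. The sum never falls below $\sigma(x^0)\ge m$, because it stays in $\sigma(x^0)+\delta\mathbb Z$. A rounded point with sum less than $m$ is treated symmetrically. □

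**Remark 16** With $\varphi_j=0$, two-point sets $X_j$ and an upper quota, (NE) contains the 0–1 knapsack problem. So, unless P = NP, the exact problem has no algorithm that is polynomial in the binary length of the data. □

## 5 Applications

### 5.1 Nash-Cournot equilibrium model with a total quota

Firm $j$ chooses an output $y$ in a compact set $X_j\subset\mathbb R_+$. When its rivals produce $z$ in total, it earns $yp_j(y+z)-c_j(y)$. We assume only that the cost $c_j$ is real-valued and lower semicontinuous. This permits set-up costs, economies of scale, minimum production levels and indivisible outputs.

We assume that the prices are twice continuously differentiable and satisfy Novshek's condition [5] on the whole range $0\le s\le\max\sigma(X)$:
$$p_j'(s)\le0,\qquad p_j'(s)+sp_j''(s)\le0.\tag{11}$$
A normalized equilibrium on a shared set $C$, with weights $\rho_j>0$, is a point $x^*\in C$ that maximizes
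$$\sum_j\rho_j\big[y_jp_j(y_j+z_j(x^*))-c_j(y_j)\big]$$
over $y\in C$.

**Corollary 17**

(i) *Under* (11)*, a normalized equilibrium exists on every nonempty set $\{x\in X\mid m\le\sigma(x)\le M\}$, for all positive weights.*

(ii) *Let $n\ge3$, and let $C\subset\mathbb R^n_+$ satisfy* (B2)*. If $C$ is not of the form* (1) *for any $u,v,m,M$, then there are prices $p_j(s)=\alpha_j-\beta_js$ with $\alpha_j,\beta_j>0$, and continuous increasing nonnegative costs, for which no normalized equilibrium with unit weights exists on $C$.*

*Proof* (i) With $s=y+z$, the mixed derivative of $yp_j(y+z)$ is $p_j'(s)+yp_j''(s)$. Since $0\le y\le s$, it is nonpositive by (11). Apply Theorem 4 with $\varphi_j(y,z)=-\rho_jyp_j(y+z)$ and $g_j=\rho_jc_j$.

(ii) For affine prices and unit weights, the problem is (MVI) with
$$F_j(x)=\beta_jz_j(x),\qquad g_j(y)=\beta_jy^2-\alpha_jy+c_j(y).$$
Apply Theorem 13 to the matrix with zero diagonal and all other entries equal to $1$. Since $n\ge3$, the vector $w$ in (b) must be a multiple of $e$. So both (a) and (b) force the form (1).

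The proof of necessity uses solvability only through Lemma 7. Hence there are positive $\beta_j$ and continuous piecewise linear $g_j$ for which (MVI) has no solution. For large $\alpha_j$, the function $g_j(y)-\beta_jy^2+\alpha_jy$ is increasing on the bounded range of outputs. Adding a constant makes it a nonnegative cost $c_j$. □

Part (i) shows that the solvability hypothesis in [1, Lemma 10] always holds for the quota example given there. By part (ii), when $n\ge3$ no other set satisfying (B2) has this property. For example, it fails for an emission cap with unequal positive coefficients whose boundary cuts the interior of the box.

### 5.2 Nash-Cournot equilibrium model with regional quotas

If the slopes and weights are all equal, more constraint sets are allowed. Write $x(S):=\sum_{j\in S}x_j$. For a family $\mathcal L$ of nonempty subsets of $[n]$, consider
$$C=\{x\in[u,v]\mid m_S\le x(S)\le M_S\ \ \forall S\in\mathcal L\}.\tag{12}$$
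The family is *laminar* if any two of its members are nested or disjoint.

**Proposition 18** *Let $F_j(x)=\beta z_j(x)$ with a common $\beta>0$. Then* (MVI) *is solvable for all continuous separable $g$ on all nonempty sets of the form* (12) *if and only if $\mathcal L$ is laminar.*

*Proof* We may take $\beta=1$. Let $\mathcal L$ be laminar. We may assume that it contains $[n]$ and all singletons, and that the singleton constraints include the box constraints. Let $x$ minimize $G(x):=\sum_{i<j}x_ix_j+g(x)$ over $C$. For $x+d\in C$,
$$\Delta(d):=\langle F(x),d\rangle+g(x+d)-g(x)=G(x+d)-G(x)+\tfrac12\big(\|d\|_2^2-\sigma(d)^2\big).$$
Suppose that $\Delta(d)<0$ for some such $d$, and choose one with minimal support. Then $|\sigma(d)|>\max_j|d_j|$. Assume that $\sigma(d)>0$, the other case being symmetric.

Starting from $[n]$, pass repeatedly to a maximal proper subset in $\mathcal L$ on which $d$ has positive sum. This is possible because the maximal proper subsets partition the current set. The chain ends at a singleton, so it has a first member $U$ with $d(U)<\sigma(d)$. Every $S\in\mathcal L$ strictly containing $U$ occurs earlier in the chain and satisfies $0<d(U)<\sigma(d)\le d(S)$.

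Write $d=d'+d''$, where $d'$ is the restriction of $d$ to $U$. Both parts are nonzero. For every $S\in\mathcal L$, both $d'(S)$ and $d''(S)$ lie between $0$ and $d(S)$. Hence $x+d'$ and $x+d''$ belong to $C$. Since $\Delta(d)=\Delta(d')+\Delta(d'')$, this contradicts minimality. So $x$ solves (MVI).

Conversely, let $S,S'\in\mathcal L$ be neither nested nor disjoint. Choose $i\in S\setminus S'$, $j\in S'\setminus S$ and $k\in S\cap S'$. Fix all other variables at zero. Impose only $x(S)\le4$ and $x(S')\le4$, with $x_i,x_j\in[0,4]$ and $x_k\in[0,1]$.

Restrict these three variables to their endpoints, and put $g_l(0)=0$, $g_i(4)=g_j(4)=-17$ and $g_k(1)=-20$. In the coordinates $(x_i,x_j,x_k)$, the feasible points are
$$(0,0,0),\quad(4,0,0),\quad(0,4,0),\quad(0,0,1),\quad(4,4,0).$$
Moving from the first four points to the last gives the values $-34,-1,-1,-6$ in (MVI). Moving from the last to $(0,0,1)$ gives $-10$. So the finite problem has no solution. By Lemma 7 with $F^\nu=F$, some continuous separable $g$ admits no solution on $C$. □

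### 5.3 Traffic equilibrium model on two roads

Discrete traffic equilibria are suggested in [1] as a further application. Theorem 4 covers two parallel roads with capacities $M_1$ and $M_2$.

User $j$ has demand $d_j$, and $D:=\sum_jd_j$. The user sends an amount $y$ along the first road and the rest along the second, where $y$ is chosen from a compact set $X_j\subset[0,d_j]$. With continuous increasing user-specific delays $A_j$ and $B_j$, the loss is
$$\ell_j(y,z)=yA_j(y+z)+(d_j-y)B_j(D-y-z).$$

If the demand is unsplittable, so that $X_j=\{0,d_j\}$, then $\ell_j(d_j,z)-\ell_j(0,z)$ is increasing in $z$, and (2) holds. For general $X_j$, each of the two terms satisfies (2) when $A_j$ and $B_j$ are also convex. The capacities amount to $D-M_2\le\sigma(x)\le M_1$.

In both cases, therefore, a normalized equilibrium exists for all weights whenever a feasible routing exists. For integer flows, Algorithm 1 finds one in $O((D+n)^2)$ operations.

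## 6 Conclusion

For losses with increasing differences in a player's own variable and the rivals' total, normalized equilibria exist under a feasible total quota without any convexity of private costs or strategy sets. They can be computed by dynamic programming, exactly on lattices and approximately for Lipschitz losses on intervals. Under (B1) and (B2), this structure and weighted potential problems on boxes are the only cases in which (MVI) is solvable for all weights and all continuous separable terms.

We have not characterized always solvable pairs with nonlinear mappings on general order-convex sets, or with matrices that have zero off-diagonal entries. We also leave open the case of regional quotas with fixed unequal slopes.
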